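\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Dm}{\mathcal D_{\mathrm{meas}}}
\newcommand{\Ds}{\mathcal D_{\mathrm{step}}}
\newcommand{\Ph}{\mathbb P_h}

\begin{document}

\title[Sharp limits of local a posteriori error estimation]
{Sharp limits of local a posteriori error estimation for parabolic optimal control with measure data in a polygonal domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a sum of local indicators can estimate the total $L^2(L^2)$ error of the backward Euler, linear finite element approximation of a parabolic control problem whose source is a measure in time. The domain is a polygon with at most one re-entrant corner. The mesh is fixed and quasi-uniform, the time step is uniform with $h^2\le k$, the data are piecewise linear in space, and the zero control is admissible. The indicators may be arbitrary functions of the data and the discrete solution on time windows of length $\ell\ge k$. We prove that the best possible ratio between the largest and the smallest effectivity index has exact order $\ell^{-1/2}$. The order is $\ell^{-1}$ if the indicators are also confined to discs of diameter $\ell^{1/2}$. For sources that are constant on each time step, the order in both cases is $\ell^{-(1-\pi/\omega)/2}$ when there is a corner of angle $\omega>\pi$, and it is one on convex polygons. For these sources we also give an explicit reliable and efficient estimator, in which the corner contributes a scalar memory term.
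\end{abstract}

\maketitle

\noindent\emph{Mathematics subject classification}: 49M25, 65M15, 65M60.

\noindent\emph{Key words.} A posteriori error estimates, efficiency, lower bounds, measure data, re-entrant corner, optimal control problem.

\section{Introduction}

We study the limits of a posteriori error estimation for the control problem
\begin{equation}\label{cost}
\min_{u_a\le u\le u_b}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac{\Lambda}{2}\|u\|_{L^2(Q)}^2,
\end{equation}
subject to
\begin{equation}\label{state}
y_t-\Delta y=\sigma\tau+u\ \text{ in }Q=\Omega\times(0,1],\qquad y=0\ \text{ on }\partial\Omega\times(0,1],\qquad y(0)=y_0 .
\end{equation}
Here $\tau$ is a finite signed Borel measure on $(0,1]$, $\sigma$ is a bounded Borel function of time with values in $L^2(\Omega)$, and $\Lambda>0$. The bounds $u_a<u_b$ satisfy $u_a\le0\le u_b$. The domain $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon. Either it has exactly one re-entrant corner, of angle $\omega\in(\pi,2\pi)$, and we set $\beta=\pi/\omega$, or it is convex and we set $\beta=1$.

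Finite element methods for parabolic equations with measure data were analyzed by Gong \cite{Gong}, and the effect of a re-entrant corner by Chatzipantelidis, Lazarov, Thom\'ee and Wahlbin \cite{CLTW}. Residual estimators for parabolic control were derived by Liu and Yan \cite{LY}, and for measure data by Shakya and Sinha \cite{SS}. Shakya \cite{Sh} treats measure data and a corner together. That paper states an upper bound for the $L^2(Q)$ errors of the state, co-state and control by a sum of indicators attached to elements and time steps. It gives no bound in the opposite direction. We ask how close to a two-sided bound any estimator of this kind can come.

For the heat equation with square integrable data, the known answers depend on the norm. In norms of the type $L^2(H^1)\cap H^1(H^{-1})$, local estimators are reliable and efficient \cite{V03,ESV}. Verf\"urth \cite{V98} treats $L^2(L^2)$ under full elliptic regularity. Smears \cite{Sm} shows that the temporal jump estimator can be inefficient in the energy norm, and that a different reconstruction in time restores efficiency; see also the survey \cite{Sm2}. For elliptic problems, Liao and Nochetto \cite{LN} and Wihler \cite{W} account for corners by weighting the indicators, and Kreuzer and Veeser \cite{KV} obtain local two-sided energy estimates for all sources in $H^{-1}$. These results might suggest that suitable weights, reconstructions or local dual norms would also work for \eqref{cost}--\eqref{state}.

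We prove that they do not, and we find the exact size of the loss. Call the ratio between the largest and the smallest effectivity index over a class of data the \emph{gap} of an estimator. We use a fixed quasi-uniform mesh, $N$ uniform steps of size $k\ge h^2$, and data that are piecewise linear in space. If each indicator sees a bounded number of consecutive steps, the smallest possible gap has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Each indicator sees & measure in time & source constant on each step\\ \hline
a disc of diameter of order $\sqrt k$ & $N$ & $N^{(1-\beta)/2}$\\ \hline
all of $\Omega$ & $N^{1/2}$ & $N^{(1-\beta)/2}$\\ \hline
\end{tabular}
\end{center}
Theorem \ref{main} gives the result for windows of every length. Nothing is assumed about the form of the indicators, so the second row even allows exact elliptic solves on $\Omega$. The measure and the corner are separate obstructions: the first is present on convex domains, and the second for data without oscillation. We know of no earlier lower bound for this problem that covers all local estimators. For sources that are constant on each step, Theorem \ref{explicit} closes the gap by means of an explicit nonlocal term.

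Section 2 fixes notation and collects regularity results. Section 3 describes the scheme and defines local estimators. Section 4 contains the a posteriori estimates, and Section 5 the matching lower bounds. Section 6 gives two examples. The first shows that, on sufficiently fine meshes, the gap $N^{1/2}$ already occurs for positive measures resolved by the time grid. The second shows that the a posteriori bound of \cite{Sh} needs a correction.

\section{Notation and regularity}

The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and a subscript $Q$ refers to $L^2(Q)$. For scalar functions of time, $\|\cdot\|_{L^2}$ is the norm of $L^2(0,1)$. The constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\Lambda$ and the quasi-uniformity of the mesh. Put $\alpha=(1-\beta)/2\in[0,\frac14)$.

Let $A=-\Delta$ with domain $D(A)=\{v\in H^1_0(\Omega):\Delta v\in L^2(\Omega)\}$, and let
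\[
Z=\{z\in H^1(0,1;L^2(\Omega))\cap L^2(0,1;D(A)):\ z(1)=0\}.
\]
For $\lambda\ge0$ and $R\in Z'$ define
\[
\|z\|_{Z,\lambda}^2=\|z_t\|_Q^2+\|Az\|_Q^2+\lambda^2\|z\|_Q^2,\qquad
\tn{R}_\lambda=\sup_{z\in Z}\frac{R(z)}{\|z\|_{Z,\lambda}} .
\]
Since $\|v\|\lesssim\|Av\|$, we have
\begin{equation}\label{trivial}
\tn R_\lambda\le\tn R_0\lesssim\lambda\tn R_\lambda\qquad(\lambda\ge1).
\end{equation}
The map $z\mapsto -z_t+Az$ is an isomorphism from $Z$ onto $L^2(Q)$. Hence, for $e\in L^2(Q)$,
\begin{equation}\label{iso}
(e,-z_t+Az)_Q=R(z)\quad\forall z\in Z\qquad\Longrightarrow\qquad\|e\|_Q\simeq\tn R_0 .
\end{equation}
The state $y=y(u)$ is defined by transposition:
\[
(y,-z_t+Az)_Q=\int_{(0,1]}(\sigma,z)\,d\tau+(u,z)_Q+(y_0,z(0))\qquad\forall z\in Z.
\]
Let $\mathcal K:L^2(Q)\to L^2(Q)$ be the solution operator of the heat equation with zero initial value, and let $P$ be the pointwise projection onto $[u_a,u_b]$. The unique optimal triple is characterized by
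\[
y=y(u),\qquad\phi=\mathcal K^*(y-y_d),\qquad u=P(-\phi/\Lambda).
\]

Put $\nu_j=(j+\frac12)\pi$ for $j\ge0$. The systems $\sqrt2\cos\nu_jt$ and $\sqrt2\sin\nu_jt$ are orthonormal bases of $L^2(0,1)$; see \cite{SZ} for their use in parabolic problems. We write $\hat a_j$ for the cosine coefficients of a function $a$. If $z\in Z$, the sine coefficients of $z_t$ are $-\nu_j\hat z_j$. Thus the cosine expansion diagonalizes $\|\cdot\|_{Z,\lambda}$, and
\begin{equation}\label{diag}
\tn R_\lambda^2\simeq\sum_{j\ge0}|R_j|_{\lambda+\nu_j}^2,\qquad
R_j(v)=R(\sqrt2\cos(\nu_jt)\,v),\qquad
|r|_\rho=\sup_{v\in D(A)}\frac{r(v)}{\|Av\|+\rho\|v\|}.
\end{equation}

Let $H=H^2(\Omega)\cap H_0^1(\Omega)$ and $|r|_H=\sup_{w\in H}r(w)/\|Aw\|$. In the nonconvex case we place the corner at the origin, with polar angle $\theta\in(0,\omega)$. Fix a smooth radial cutoff $\chi$ that equals one near the origin and is supported in a disc in which $\Omega$ coincides with the sector. Set
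\[
S_\rho(x)=\chi(\sqrt\rho\,x)\,|x|^\beta\sin\beta\theta\quad(\rho\ge1),\qquad S=S_1 .
\]
In the convex case we set $S_\rho=0$, and $\gamma=0$ in the following classical result \cite[Chapter 2]{Gr}.

\begin{proposition}\label{gris}
There is a linear functional $\gamma$ on $D(A)$ such that $v-\gamma(v)S\in H$ and
$\|v-\gamma(v)S\|_{H^2(\Omega)}+|\gamma(v)|\lesssim\|Av\|$ for all $v\in D(A)$. Its kernel is $H$.
\end{proposition}

\begin{lemma}\label{corner}
Let $r\in D(A)'$. For all $\rho,\nu,L\ge1$,
\begin{align}
|r|_\rho+|r|_H&\simeq|r|_H+\rho^{-\alpha}|r(S)|,\label{c1}\\
|r|_\nu&\lesssim L\big(|r|_{L^2+\nu}+\nu^{-1}|r|_H\big).\label{c2}
\end{align}
\end{lemma}

\begin{proof}
We have $S-S_\rho\in H$ and
\begin{equation}\label{scal}
\|AS_\rho\|+\rho\|S_\rho\|\lesssim\rho^\alpha,\qquad|\gamma(v)|\lesssim\rho^{-\alpha}(\|Av\|+\rho\|v\|).
\end{equation}
The first bound is a change of variables. For the second, apply Proposition \ref{gris} to $\tilde v(x)=\chi(x)v(x/\sqrt\rho)$. Here $\gamma(\tilde v)=\rho^{-\beta/2}\gamma(v)$ and
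$\|A\tilde v\|\lesssim\rho^{-1/2}\|Av\|+\|\nabla v\|+\rho^{1/2}\|v\|$, while $\|\nabla v\|^2\le\|Av\|\|v\|$.

The splitting $S=S_\rho+(S-S_\rho)$ gives $|r(S)|\lesssim\rho^\alpha(|r|_\rho+|r|_H)$. The splitting $v=(v-\gamma(v)S)+\gamma(v)S$ gives $|r|_\rho\lesssim|r|_H+\rho^{-\alpha}|r(S)|$. This proves \eqref{c1}.

If $\nu\ge L$, then $L^2+\nu\le2L\nu$ and \eqref{c2} is immediate. Let $\nu<L$ and $\|Av\|+\nu\|v\|\le1$. Let $v_0$ be the projection of $v$ onto the eigenfunctions of $A$ with eigenvalues at most $L$. Then
\[
\|Av_0\|\le L/\nu,\qquad\|v-v_0\|\le1/L,\qquad|\gamma(v_0)|\lesssim\nu^{-\alpha}.
\]
Take $\rho=L^2/\nu$ and $w=v_0-\gamma(v_0)S_\rho\in H$. Since $|\gamma(v_0)|\rho^\alpha\lesssim(L/\nu)^{2\alpha}\le L/\nu$, \eqref{scal} yields
\[
\|Aw\|\lesssim\frac L\nu,\qquad\|A(v-w)\|\lesssim L,\qquad L^2\|v-w\|\lesssim L+\frac{L^2}{\rho}\,\frac L\nu=2L .
\]
Writing $r(v)=r(v-w)+r(w)$ gives \eqref{c2}.
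\end{proof}

\section{Finite element discretization}

Let $\mathcal T_h$ be a quasi-uniform triangulation with maximal diameter $h$ and interior edges $\mathcal E_h$. Let $\Ph$ be the space of possibly discontinuous piecewise linear functions, $\Pi_h$ the $L^2$ projection onto it, and $V_h=\Ph\cap H^1_0(\Omega)$. Let $k=1/N$, $t_n=nk$ and $I_n=(t_{n-1},t_n]$. Throughout we assume
\[
h^2\le k,
\]
which includes the choice $k=h^{2s}$, $\frac12<s<\beta$, of \cite{Sh}. A \emph{step function} $f$ has a constant value $f^n$ on each $I_n$. We consider two classes of data:
\begin{itemize}
\item $\Dm$: $y_0\in V_h$, $y_d$ is a $\Ph$-valued step function, $\sigma$ is $\Ph$-valued, and $\tau$ is arbitrary;
\item $\Ds\subset\Dm$: in addition, $\tau$ is Lebesgue measure and $\sigma$ is a step function.
\end{itemize}

The scheme is that of \cite{Sh}. Set $Y^0=y_0$ and $\Phi^N=0$. For $1\le n\le N$, the functions $Y^n,\Phi^{n-1}\in V_h$ and the admissible piecewise constant controls $U^n$ are uniquely determined by
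\begin{align}
(Y^n-Y^{n-1},v)+k(\nabla Y^n,\nabla v)&=(\mu(I_n),v),\qquad\mu=\sigma\tau+U\,dt,\label{be}\\
(\Phi^{n-1}-\Phi^n,v)+k(\nabla\Phi^{n-1},\nabla v)&=k(Y^n-y_d^n,v),\label{adj}\\
(\Lambda U^n+\Phi^{n-1},w-U^n)&\ge0,\notag
\end{align}
for all $v\in V_h$ and all admissible piecewise constant $w$. We put $Y(0)=Y^0$, $(Y,U)=(Y^n,U^n)$ on $I_n$, $\Phi=\Phi^{n-1}$ on $[t_{n-1},t_n)$, and $\Phi(1)=0$. The quantity to be estimated is
\[
E=\|y-Y\|_Q+\|\phi-\Phi\|_Q+\|u-U\|_Q .
\]

Whenever a $\Ph$-valued measure $\mu$ and functions $Y^n\in V_h$ satisfy the equation in \eqref{be}, we call
\begin{equation}\label{res}
R(z)=\int_{(0,1]}(z,d\mu)-\sum_{n=1}^N(Y^n-Y^{n-1},z(t_{n-1}))-(\nabla Y,\nabla z)_Q
\end{equation}
a \emph{residual}. It is a \emph{step residual} if $\mu=f\,dt$ with a step function $f$. After the substitution $t\mapsto1-t$, equation \eqref{adj} also has this form, and we denote its step residual by $R^*$. The next lemma is an instance of the principle of Kohls, R\"osch and Siebert \cite{KRS}.

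\begin{lemma}\label{reduce}
Let $R$ be the residual of the discrete state and $\eta_u=\|U-P(-\Phi/\Lambda)\|_Q$. Then
\[
E\simeq\tn R_0+\tn{R^*}_0+\eta_u .
\]
If the solution of \eqref{be} with zero control equals $y_d$, then $U=\Phi=0$ and $E\simeq\tn R_0$.
\end{lemma}

\begin{proof}
Let $e=y(U)-Y$, $e^*=\mathcal K^*(Y-y_d)-\Phi$ and $\tilde u=P(-\Phi/\Lambda)$. Summation by parts and \eqref{iso} give $\|e\|_Q\simeq\tn R_0$ and $\|e^*\|_Q\simeq\tn{R^*}_0$. Moreover,
\[
y-Y=e+\mathcal K(u-U),\qquad\phi-\Phi=e^*+\mathcal K^*(y-Y).
\]
These identities and the Lipschitz continuity of $P$ give the lower bound for $E$. For the upper bound, the projection property gives $\Lambda\|u-\tilde u\|_Q^2\le-(\phi-\Phi,u-\tilde u)_Q$. Insert
\[
\phi-\Phi=e^*+\mathcal K^*e+\mathcal K^*\mathcal K(\tilde u-U)+\mathcal K^*\mathcal K(u-\tilde u).
\]
The last term makes a nonpositive contribution, so $\|u-\tilde u\|_Q\lesssim\|e\|_Q+\|e^*\|_Q+\eta_u$. The two identities then bound $E$. Under the last hypothesis, $(Y,U,\Phi)=(y_d,0,0)$ solves the discrete system, so $R^*=0$ and $\eta_u=0$.
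\end{proof}

Let $\mathcal F_h$ be the space of functionals $r(v)=(p,v)-(\nabla q,\nabla v)$ with $p\in\Ph$ and $q\in V_h$. Then $r(v)=(p,v)-\sum_{e\in\mathcal E_h}\int_e j_ev$, where the constant $j_e$ is the jump of the normal derivative of $q$. Define
\[
[r]_h^2=h^4\|p\|^2+h^3\sum_{e\in\mathcal E_h}\|j_e\|_{L^2(e)}^2 .
\]

\begin{lemma}\label{bubble}
Let $\mathcal I_h$ be the nodal interpolation operator. For $r\in\mathcal F_h$ and $w\in H$,
\[
[r]_h\lesssim|r|_{h^{-2}},\qquad|r(w-\mathcal I_hw)|\lesssim[r]_h\|Aw\| .
\]
\end{lemma}

\begin{proof}
The second bound follows from the interpolation and trace estimates and Proposition \ref{gris}. The first is the usual bubble function argument. Let $b_K$ and $b_e$ be copies of one smooth nonnegative radial bump, scaled to discs of radius $\simeq h$. The disc of $b_K$ lies inside $K$. The discs of the $b_e$ are centred at the edge midpoints, are disjoint, and meet no other edge.

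For $v=h^4p\sum_Kb_K$ we have $r(v)\gtrsim h^4\|p\|^2$ and $\|Av\|+h^{-2}\|v\|\lesssim h^2\|p\|$. So $h^2\|p\|\lesssim|r|_{h^{-2}}$. Next let $s^2=h^3\sum_e\|j_e\|^2_{L^2(e)}$ and $v=-h^3\sum_ej_eb_e$. Then $\|Av\|+h^{-2}\|v\|\lesssim s$ and $s^2\lesssim r(v)-(p,v)\lesssim s\,|r|_{h^{-2}}$.
\end{proof}

\begin{definition}
Let $k\le\ell\le1$. A \emph{time window} is a set $\Omega\times J$, where $J\subset[0,1]$ is a closed interval of length at most $\ell$. A \emph{space-time window} is a set $(\Omega\cap B)\times J$, where in addition $B$ is a closed disc of diameter at most $\sqrt\ell$. The \emph{observation} on a window consists of the restrictions of $\sigma,y_d,Y,U,\Phi$ to it and the restriction of $\tau$ to $J$.

A \emph{local estimator} has the form $\eta=(\sum_i\eta_i^2)^{1/2}$, where the sum is finite and $\eta_i$ is an arbitrary function of the observation on a fixed window. Its \emph{gap} on a class $\mathcal D$ is
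\[
\inf\{C_2/C_1:\ 0<C_1\le C_2,\ \ C_1E\le\eta\le C_2E\ \text{ for all data in }\mathcal D\}.
\]
We write $\kappa_t(\mathcal D,\ell)$ and $\kappa_{xt}(\mathcal D,\ell)$ for the infimum of the gap over local estimators with time windows and with space-time windows, respectively.
\end{definition}

The windows and the functions $\eta_i$ may depend on $\Omega$, $\mathcal T_h$, $k$, $\Lambda$, $u_a$ and $u_b$ in any way. Clearly $1\le\kappa_t\le\kappa_{xt}$. The usual element, edge and jump indicators, including those in \cite[Theorem 5.6]{Sh}, fit into space-time windows with $\ell=\min\{4k,1\}$.

\section{A posteriori error estimates}

We first localize $\tn R_{1/\ell}$ by a standard partition of unity argument; compare \cite{BMV}.

\begin{lemma}\label{local}
There are finitely many space-time windows $W_i$ such that every residual satisfies $\tn R_{1/\ell}^2\simeq\sum_i\varrho_i(R)^2$, where $\varrho_i(R)$ depends only on the restrictions of $\mu$ and $Y$ to $W_i$.
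\end{lemma}

\begin{proof}
Let $\lambda=1/\ell$. Choose windows $W_i$ of bounded overlap and a smooth nonnegative partition of unity $\psi_i$ on $Q$ such that $\psi_i$ vanishes outside $W_i$ and $|\partial_t\psi_i|+|\nabla\psi_i|^2+|\Delta\psi_i|\lesssim\lambda$. Let $\varrho_i$ be the norm of $R$ on the subspace of $(Z,\|\cdot\|_{Z,\lambda})$ of functions vanishing outside $W_i$. By \eqref{res} it has the stated dependence.

The product rule and $\lambda\|\nabla z\|_Q^2\le\lambda\|z\|_Q\|Az\|_Q$ give $\sum_i\|\psi_iz\|_{Z,\lambda}^2\lesssim\|z\|_{Z,\lambda}^2$. Hence $\tn R_\lambda^2\lesssim\sum_i\varrho_i^2$. Conversely, let $z_i$ be the Riesz representative of $R$ in the $i$th subspace. By bounded overlap,
$\sum_i\varrho_i^2=R(\sum_iz_i)\lesssim\tn R_\lambda(\sum_i\varrho_i^2)^{1/2}$.
\end{proof}

By \eqref{trivial}, this quantity underestimates $\tn R_0$ by a factor of order at most $\ell^{-1}$. An indicator that sees all of $\Omega$ can halve the exponent.

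\begin{lemma}\label{half}
For every residual there are numbers $\zeta_n(R)$, depending only on the restrictions of $\mu$ and $Y$ to $\Omega\times\overline{I_n}$, such that $\zeta(R)^2=\sum_n\zeta_n(R)^2$ satisfies
\[
\zeta(R)\lesssim\tn R_0\lesssim\ell^{-1/2}\big(\tn R_{1/\ell}+\zeta(R)\big).
\]
\end{lemma}

\begin{proof}
Define $F(t)\in\mathcal F_h$ by
\[
F(t)(v)=\big(\mu((0,t])-Y(t)+Y^0,v\big)-\int_0^t(\nabla Y,\nabla v)\,ds .
\]
Let $\mathcal N(r)=\sup_{w\in H}r(\mathcal I_hw)/\|Aw\|$ and $\zeta_n^2=\int_{I_n}\mathcal N(F(t))^2dt$. By \eqref{be}, $F(t_{n-1})$ vanishes on $V_h$. Thus $\mathcal N(F(t))=\mathcal N(F(t)-F(t_{n-1}))$, and $\zeta_n$ has the stated dependence.

Integration by parts in \eqref{res} gives $R_j=\nu_j\int_0^1F(t)\sqrt2\sin(\nu_jt)\,dt\in\mathcal F_h$. Since $\mathcal N$ is a Hilbert seminorm, Parseval's identity yields
\[
\zeta^2=\sum_j\nu_j^{-2}\mathcal N(R_j)^2 .
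\]
Let $\lambda=1/\ell$. Then $\lambda\le h^{-2}$ and $\lambda+\nu_j\le2\lambda\nu_j$, so Lemma \ref{bubble} gives
\[
\nu_j^{-1}\big|\,\mathcal N(R_j)-|R_j|_H\big|\lesssim\nu_j^{-1}[R_j]_h\lesssim\nu_j^{-1}|R_j|_\lambda\lesssim|R_j|_{\lambda+\nu_j}.
\]
Together with \eqref{diag}, this shows that
\[
\tn R_\lambda^2+\zeta^2\simeq\sum_j\big(|R_j|_{\lambda+\nu_j}^2+\nu_j^{-2}|R_j|_H^2\big).
\]
The first assertion now follows from $\nu^{-1}|r|_H\lesssim|r|_\nu$, and the second from \eqref{c2} with $L=\ell^{-1/2}$.
\end{proof}

Next consider a step residual, with $\mu=f\,dt$. Put $d^n=Y^n-Y^{n-1}$ and
\[
r^n(v)=(f^n-d^n/k,v)-(\nabla Y^n,\nabla v).
\]
Then $r^n\in\mathcal F_h$ vanishes on $V_h$. Let $w^n\in V_h$ solve $(w^n,v)+k(\nabla w^n,\nabla v)=(d^n,v)$ for all $v\in V_h$. Define two indicators and a scalar step function $c$ by
\begin{equation}\label{ind}
\eta_x^2=k\sum_n[r^n]_h^2,\qquad\eta_t^2=k\sum_n(d^n,w^n),\qquad c^n=r^n(S).
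\end{equation}

\begin{lemma}\label{step}
For every step residual and $0\le\lambda\le1/k$,
\[
\tn R_\lambda^2\simeq\eta_x^2+\eta_t^2+\sum_j(\lambda+\nu_j)^{-2\alpha}\hat c_j^{\,2}.
\]
\end{lemma}

\begin{proof}
Let $\bar z^n$ be the mean of $z$ over $I_n$. Then $R=R^x+R^t$, where
\[
R^x(z)=k\sum_nr^n(\bar z^n),\qquad R^t(z)=\sum_n(d^n,\bar z^n-z(t_{n-1})).
\]
Let $A_k=A+1/k$. The number $k(d^n,w^n)$ is the squared supremum of $(d^n,v)/\|A_k^{1/2}v\|$ over $V_h$. The $L^2$ projection onto $V_h$ is $H^1$-stable on quasi-uniform meshes, and $d^n\in V_h$. So the supremum over $H^1_0(\Omega)$ is comparable, and
\[
\eta_t^2\simeq\sum_n(d^n,A_k^{-1}d^n).
\]

On $I_n$ put $v=z-\bar z^n$. Then $k^{-1}\|v(t)\|^2\le\int_{I_n}\|z_t\|^2$ for $t\in\overline{I_n}$, and
\[
\|\nabla v(t_{n-1})\|^2\le\int_{I_n}\big(k^{-1}(v,Av)+2|(v_t,Av)|\big)\,dt\lesssim\int_{I_n}\big(\|z_t\|^2+\|Az\|^2\big)\,dt .
\]
Therefore $\tn{R^t}_\lambda\le\tn{R^t}_0\lesssim\eta_t$.

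Choose an even $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(0)=1$ and $\int_0^{1/2}\psi=0$. Using the spectral calculus, set
\[
z(t)=-\sum_n\psi\big((t-t_{n-1})A_k\big)A_k^{-1}d^n .
\]
Since $A_k\ge1/k$, the $n$th term is supported in $|t-t_{n-1}|<k/2$. It has integral zero on each side of $t_{n-1}$. Hence $z(1)=0$, all $\bar z^n$ vanish, and $R(z)=\sum_n(d^n,A_k^{-1}d^n)$. Expansion in eigenfunctions gives
\[
\|z\|_{Z,\lambda}^2\le\|z_t\|_Q^2+\|A_kz\|_Q^2\lesssim\sum_n(d^n,A_k^{-1}d^n).
\]
Thus $\eta_t\lesssim\tn R_\lambda$, and consequently $\tn R_\lambda\simeq\eta_t+\tn{R^x}_\lambda$.

By Lemma \ref{bubble} there are $v^n\in D(A)$ with $r^n(v^n)=[r^n]_h^2$ and $\|Av^n\|+h^{-2}\|v^n\|\lesssim[r^n]_h$. Test $R^x$ with the function equal to $\sin(\pi(t-t_{n-1})/k)\,v^n$ on $I_n$. Since $\lambda\le1/k\le h^{-2}$, we obtain $\eta_x\lesssim\tn{R^x}_\lambda$.

Finally, $R^x_j\in\mathcal F_h$ vanishes on $V_h$, and $R_j^x(S)=\hat c_j$. Lemma \ref{bubble} and Parseval's identity give $\sum_j|R^x_j|_H^2\lesssim\sum_j[R_j^x]_h^2=\eta_x^2$. By \eqref{diag} and \eqref{c1},
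\[
\tn{R^x}_\lambda^2\simeq\eta_x^2+\tn{R^x}_\lambda^2\simeq\eta_x^2+\sum_j(\lambda+\nu_j)^{-2\alpha}\hat c_j^{\,2}.\qedhere
\]
\end{proof}

We can now state an explicit two-sided estimate. Its corner term is dual to the $H^\alpha$ regularity in time of the singular coefficient of the heat equation, for which see \cite[Chapter 5]{Gr}.

\begin{theorem}\label{explicit}
For a step residual, with the notation \eqref{ind}, let
\[
\mathcal H(R)^2=\eta_x^2+\eta_t^2+\int_0^1\!\!\int_0^1\frac{c(t)\,c(s)}{|t-s|^{\beta}}\,ds\,dt ,
\]
where the integral is omitted if $\Omega$ is convex. If $h^2\le k$, then for all data in $\Ds$,
\[
E\simeq\mathcal H(R)+\mathcal H(R^*)+\eta_u .
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{reduce} and \ref{step}, it suffices to compare the integral with $\sum_j\nu_j^{-2\alpha}\hat c_j^{\,2}$ when $\alpha>0$. The space $\{a:\sum_j\nu_j^2\hat a_j^2<\infty\}$ equals $\{a\in H^1(0,1):a(1)=0\}$, which lies between $H^1_0(0,1)$ and $H^1(0,1)$. As $\alpha<\frac12$, interpolation gives $\sum_j\nu_j^{2\alpha}\hat a_j^2\simeq\|a\|_{H^\alpha(0,1)}^2$; see \cite[Chapter 1, Section 11]{LM}. By duality, with $c$ extended by zero,
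\[
\sum_j\nu_j^{-2\alpha}\hat c_j^{\,2}\simeq\|c\|_{H^{-\alpha}(\mathbb R)}^2 .
\]
Since $c$ is supported in $[0,1]$, its Fourier transform satisfies $|\mathcal Fc(\xi)|\lesssim\|c\|_{H^{-\alpha}(\mathbb R)}$ for $|\xi|\le1$. The right side is therefore comparable to $\int_{\mathbb R}|\xi|^{-2\alpha}|\mathcal Fc|^2d\xi$. This is a positive multiple of the double integral, because $2\alpha-1=-\beta$.
\end{proof}

\begin{theorem}\label{upper}
If $h^2\le k\le\ell\le1$, then
\[
\kappa_{xt}(\Dm,\ell)\lesssim\ell^{-1},\qquad\kappa_t(\Dm,\ell)\lesssim\ell^{-1/2},\qquad\kappa_{xt}(\Ds,\ell)\lesssim\ell^{-\alpha}.
\]
\end{theorem}

\begin{proof}
Let $\eta^2=\sum_i\varrho_i(R)^2+\sum_i\varrho_i(R^*)^2+\eta_u^2$, and split $\eta_u^2$ by the partition of unity. This is a local estimator with space-time windows, and $\eta\lesssim E$ by Lemmas \ref{reduce} and \ref{local}. By \eqref{trivial}, $E\lesssim\ell^{-1}\eta$. For step residuals, Lemma \ref{step} gives $\tn R_0\lesssim\ell^{-\alpha}\tn R_{1/\ell}$, so $E\lesssim\ell^{-\alpha}\eta$ on $\Ds$. For the middle bound, add $\zeta(R)^2+\zeta(R^*)^2$ to $\eta^2$ and use Lemma \ref{half}.
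\end{proof}

\section{Lower bounds for local estimators}

We use the averaging argument familiar from lower bounds in statistics and complexity theory. The task is to construct two families of data that look alike on every window but have very different errors. Since a gap is at least one, we may assume that $\ell$, and hence $h$, is smaller than a fixed constant.

\begin{lemma}\label{avg}
Let $\mathbf d$ and $\mathbf d'$ be random data, each taking finitely many values in $\mathcal D$. Suppose that, on every window of a local estimator, the probability of each observation under $\mathbf d$ is at most $D$ times its probability under $\mathbf d'$. If always $E(\mathbf d)\ge E_1$ and $E(\mathbf d')\le E_2$, then the gap of the estimator is at least $D^{-1/2}E_1/E_2$.
\end{lemma}

\begin{proof}
For each $i$ we have $\mathbb E\,\eta_i(\mathbf d)^2\le D\,\mathbb E\,\eta_i(\mathbf d')^2$. Summing over $i$ gives $C_1^2E_1^2\le DC_2^2E_2^2$.
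\end{proof}

Fix a multiple $\ell'$ of $k$ with $\ell<\ell'\le2\ell$, and define the blocks $\mathcal B_i=(i\ell',(i+1)\ell']\cap(0,1]$ for $i\ge0$. A window meets at most two blocks, and these are consecutive. Define two functions on $\mathbb R$ by
\[
p^\pm=(\pm1)^m\ \text{ on }(2m,2m+1],\qquad p^\pm=0\ \text{ on }(2m+1,2m+2],\qquad m\in\mathbb Z .
\]
Let $\epsilon$ be a uniformly distributed random sign. In this section $y_0=0$ and $y_d=0$.

\subsection*{The corner}

\begin{lemma}\label{lowc}
If $\Omega$ is nonconvex, then $\kappa_t(\Ds,\ell)\gtrsim\ell^{-\alpha}$.
\end{lemma}

\begin{proof}
Take a triangle $K$ with a vertex at the origin, and let $b$ be the barycentric coordinate of that vertex. Let $g=4b-1$ on $K$ and $g=0$ elsewhere. Then $g$ is orthogonal to the other two barycentric coordinates, and hence to $V_h$. In polar coordinates $K=\{|x|\le\varrho(\theta),\ \theta_1\le\theta\le\theta_2\}$, with $\varrho\simeq h$ and $\theta_2-\theta_1\gtrsim1$. On $K$ we have $b=1-|x|/\varrho(\theta)$ and $\chi=1$. Therefore
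\[
(g,S)=\int_0^1(3-4s)s^{\beta+1}ds\int_{\theta_1}^{\theta_2}\varrho^{\beta+2}\sin\beta\theta\,d\theta\simeq h^{2+\beta},
\]
because the first integral equals $\frac{1-\beta}{(\beta+2)(\beta+3)}>0$.

For a scalar step function $a$, take the source $a(t)g$. The discrete solution is zero. Since $h^2\|g\|\simeq h^3$, Lemmas \ref{reduce} and \ref{step} give
\[
h^{-2-\beta}E\simeq h^{2\alpha}\|a\|_{L^2}+\Big(\sum_j\nu_j^{-2\alpha}\hat a_j^2\Big)^{1/2}.
\]
Let $a^\pm(t)=p^\pm(t/\ell')$. For $a=a^+$ we have $\hat a_0\gtrsim1$, so the right side is $\gtrsim1$. For $a=a^-$ the primitive $\int_0^ta$ is bounded by $\ell'$ and has sine coefficients $\hat a_j/\nu_j$. Thus $\sum_j\nu_j^{-2}\hat a_j^2\le\ell'^2$, while $\sum_j\hat a_j^2\le1$. By H\"older's inequality and $h^2\le\ell$, the right side is then $\lesssim\ell^\alpha$.

A window meets at most one block of even index. Hence the sources $\epsilon a^+g$ and $\epsilon a^-g$ give identically distributed observations on each window, and Lemma \ref{avg} applies.
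\end{proof}

\subsection*{The measure}

From now on $\sigma\in\Ph$ is independent of time. For $G\in L^2(0,1)$ define
\[
R_{G,\sigma}(z)=-\int_0^1G(t)\,(\sigma,z_t)\,dt .
\]
Clearly $\tn{R_{G,\sigma}}_0\le\|G\|_{L^2}\|\sigma\|$. For $G(t)=t$ the functional equals $\int_0^1(\sigma,z)\,dt$. Hence, for every real $b$,
\begin{equation}\label{slow}
\tn{R_{G,\sigma}}_0\le|b|\,\|A^{-1}\sigma\|+\|G-bt\|_{L^2}\|\sigma\| .
\end{equation}
To a step function $G$ we associate the measure
\[
\tau_G=\sum_{n=1}^NG^n\big(\delta_{t_{n-1}+k\ell^2}-\delta_{t_n}\big).
\]
Since $\tau_G(I_n)=0$, the discrete solution for the source $\sigma\tau_G$ is zero. The function $\tau_G((0,t])$ equals $G$, except on a fraction $\ell^2$ of each step, where it vanishes. So the residual $R$ satisfies
\begin{equation}\label{dip}
E\simeq\tn R_0,\qquad\tn{R-R_{G,\sigma}}_0\le\ell\,\|G\|_{L^2}\|\sigma\| .
\end{equation}

\begin{lemma}\label{lowa}
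We have $\kappa_{xt}(\Dm,\ell)\gtrsim\ell^{-1}$.
\end{lemma}

\begin{proof}
Take $G^n=t_n$. Then $\|G-t\|_{L^2}\le k\le\ell$. By \eqref{dip}, the residual differs from $z\mapsto\int_0^1(\sigma,z)\,dt$ by at most $2\ell\|\sigma\|$ in norm. Fix a nonzero $\xi\in C_c^\infty(\Omega)$ and set
\[
q^\pm(x)=p^\pm\big(x_1/(4\sqrt\ell)\big),\qquad\sigma^\pm=\Pi_h(\xi q^\pm).
\]
The triangles that meet a disc of diameter $\sqrt\ell$ lie in a disc of diameter $3\sqrt\ell$. The latter meets at most one of the stripes on which $q^\pm\ne0$. Hence $(\epsilon\sigma^+,\tau_G)$ and $(\epsilon\sigma^-,\tau_G)$ give identically distributed observations on each space-time window.

As $\ell\to0$, we have $(\sigma^+,\xi)=(\xi q^+,\Pi_h\xi)\to\frac12\|\xi\|^2$. The test function $(1-t)\xi$ thus gives $E\gtrsim1$ for $\pm\sigma^+$.

Since $p^-$ is periodic with mean zero, $q^-=\partial_{x_1}^2w$ for some $w$ with $|w|\lesssim\ell$. For $v\in D(A)$, interior $H^2$ regularity near the support of $\xi$ gives
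\[
|(\sigma^-,v)|\le|(w,\partial_{x_1}^2(\xi v))|+|(\xi q^-,\Pi_hv-v)|\lesssim(\ell+h^2)\|Av\| .
\]
So $E\lesssim\ell$ for $\pm\sigma^-$, and Lemma \ref{avg} applies.
\end{proof}

For time windows we compare two walks with unit steps. One runs up and down a triangular wave, and the other alternates between two neighbouring values of that wave.

Let $L=\lceil\ell^{-1/2}\rceil$ and $\Theta(i)=\operatorname{dist}(i,4L\mathbb Z)-L$ for $i\in\mathbb Z$. This sequence is even and $4L$-periodic, has mean zero, and satisfies $|\Theta|\le L$ and $|\Theta(i+1)-\Theta(i)|=1$. Let $X$ be uniformly distributed on $\mathbb Z/4L\mathbb Z$, and put
\[
g_i=\Theta(X+i),\qquad\tilde g_i=\Theta\big(X+(i\bmod2)\big),\qquad
G^n=t_ng_i,\quad\tilde G^n=t_n\tilde g_i\quad\text{for }I_n\subset\mathcal B_i .
\]

\begin{lemma}\label{walk}
For each $i$, the pairs $(g_i,g_{i+1})$ and $(\tilde g_i,\tilde g_{i+1})$ have the same distribution. Suppose that $\sigma\in\Ph$ and $v\in D(A)$ satisfy
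\begin{equation}\label{freq}
\|\sigma\|\le\|v\|=1,\qquad(\sigma,v)\ge\tfrac12,\qquad\|Av\|\lesssim L,\qquad\|A^{-1}\sigma\|\lesssim L^{-1}.
\end{equation}
Then $\tn{R_{G,\sigma}}_0\gtrsim L$ and $\tn{R_{\tilde G,\sigma}}_0\lesssim1$ for every value of $X$.
\end{lemma}

\begin{proof}
Each pair is distributed as $(\Theta(X),\Theta(X+1))$ or as $(\Theta(X+1),\Theta(X))$. The substitution $X\mapsto-1-X$ exchanges these two. Next, $|\tilde G(t)-\Theta(X)t|\le1+Lk\lesssim1$, so \eqref{slow} with $b=\Theta(X)$ gives the bound for $\tilde G$.

Let $g=g_i$ on $\mathcal B_i$. This is the restriction of a periodic function with period $4L\ell'\simeq1/L$, mean zero and mean square $\simeq L^2$. So $\|G\|_{L^2}\simeq L$, and $|\int_0^tg|\lesssim1$. Since $|G-tg|\le Lk$, an integration by parts shows that $\Gamma(t)=\int_t^1G$ also satisfies $|\Gamma|\lesssim1$. For $z=\Gamma v$ we obtain
\[
R_{G,\sigma}(z)=\|G\|_{L^2}^2(\sigma,v)\gtrsim L^2,\qquad\|z\|_{Z,0}\lesssim\|G\|_{L^2}+\|Av\|\lesssim L .\qedhere
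\]
\end{proof}

We now prove the main result.

\begin{theorem}\label{main}
Let $\Omega$ be a polygon with at most one re-entrant corner, and let $u_a\le0\le u_b$. On every quasi-uniform mesh, with uniform time steps and $h^2\le k\le\ell\le1$,
\begin{gather*}
\kappa_{xt}(\Dm,\ell)\simeq\ell^{-1},\qquad\kappa_t(\Dm,\ell)\simeq\ell^{-1/2},\\
\kappa_{xt}(\Ds,\ell)\simeq\kappa_t(\Ds,\ell)\simeq\ell^{-(1-\beta)/2}.
\end{gather*}
\end{theorem}

\begin{proof}
By Theorem \ref{upper}, Lemmas \ref{lowc} and \ref{lowa}, and $1\le\kappa_t\le\kappa_{xt}$, only the lower bound for $\kappa_t(\Dm,\ell)$ remains. Fix $x_0\in\Omega$ and $\psi\in C_c^\infty(\mathbb R^2)$ with $\|\Delta\psi\|_{L^2(\mathbb R^2)}=1$. For large $L$, the function $\psi_L(x)=L^{-1/2}\psi(\sqrt L(x-x_0))$ is supported in $\Omega$. Let $v=A\psi_L$ and $\sigma=\Pi_hv$. Then
\[
\|v\|=1,\qquad\|v\|_{H^2(\Omega)}\lesssim L,\qquad\|A^{-1}v\|\lesssim L^{-1},\qquad\|\sigma-v\|\lesssim h^2L\lesssim L^{-1},
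\]
so \eqref{freq} holds. Compare the sources $\sigma\tau_G$ and $\sigma\tau_{\tilde G}$. On each time window, the observation is the same function of $(g_i,g_{i+1})$ and of $(\tilde g_i,\tilde g_{i+1})$, respectively, for some $i$. The two observations are therefore identically distributed. By Lemma \ref{walk} and \eqref{dip}, $E\gtrsim L$ in the first family and $E\lesssim1$ in the second. Lemma \ref{avg} completes the proof.
\end{proof}

\begin{remark}
The lower bounds do not depend on summing squares. Let $\eta$ be a sum of $m$ terms, each of which is a $p$-norm of local indicators for some $p\in[1,\infty]$. In the setting of Lemma \ref{avg}, the expectation of such a term under $\mathbf d$ is at most $D^{1/p}C_2E_2$. So the gap is at least $E_1/(mDE_2)$. The bounds also hold if $\Phi$ is interpolated linearly in time, as in \cite{Sh}, because $\Phi=0$ in all our examples.
\end{remark}

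\begin{remark}
The estimators in Theorem \ref{upper} involve exact dual norms. They identify the exponents and are not proposed as algorithms. The estimator of Theorem \ref{explicit}, in contrast, needs only one additional solve and one integral against $S$ for each step and each equation. Our lower bounds for measures use atoms in a fixed proportion of the time steps. They make no claim about sources with a bounded number of impulses.
\end{remark}

\section{Examples}

\subsection*{Positive measures resolved by the grid}

The measures $\tau_G$ change sign inside a time step, so one might regard their effect as data oscillation. The next result shows that the obstruction does not rely on this. Let $\mathcal D_+\subset\Dm$ consist of the data for which $\sigma\in V_h$ is independent of time and $\tau$ is the sum of a nonnegative step density and nonnegative atoms at the nodes. As in \eqref{be}, an atom at $t_n$ belongs to $I_n$.

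\begin{proposition}
For $k\le\ell\le1$ there is $h_0>0$, depending on $k$ and $\ell$, such that $\kappa_t(\mathcal D_+,\ell)\simeq\ell^{-1/2}$ whenever $h\le h_0$.
\end{proposition}

\begin{proof}
The upper bound is contained in Theorem \ref{upper}. For the lower bound we may assume that $L$ is large. By Weyl's law, $A$ has an eigenvalue $\vartheta\in[L,2L]$. By the convergence of Galerkin eigenpairs \cite{BO}, there are discrete eigenpairs $(\vartheta_h,\sigma)$ and eigenfunctions $v$ for $\vartheta$, with $\|\sigma\|=\|v\|=1$, such that $|\vartheta_h-\vartheta|+\|\sigma-v\|\to0$ as $h\to0$. Thus \eqref{freq} holds for small $h$.

Let $m^n=Lt_n+G^n$ in the first family and $m^n=Lt_n+\tilde G^n$ in the second. These numbers lie in $k\mathbb Z\cap[0,2L]$. Given $b^0\ge0$, put $b^n=b^0+m^1+\dots+m^n$ and
\[
\tau=\sum_nm^n\delta_{t_n}+\vartheta_hb(t)\,dt,\qquad y_0=b^0\sigma,\qquad y_d=b\sigma .
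\]
Then $Y=b\sigma$, $U=\Phi=0$ and $E\simeq\tn R_0$, where
\[
R(z)=-R_{m,\sigma}(z)+\int_0^1b(t)\big[(\vartheta_h\sigma-\vartheta v,z)-(\sigma-v,Az)\big]\,dt .
\]
For bounded $b^0$, the last functional tends to zero in norm as $h\to0$. By \eqref{slow}, the part $Lt_n$ of $m$ contributes at most a constant. So for small $h$, Lemma \ref{walk} gives $E\gtrsim L$ in the first family and $E\lesssim1$ in the second.

The discrete state now carries information about the past, which we hide by a random initial value. Let $M=2LN^2$, so that $b^n-b^0\in k\{0,\dots,M\}$. Independently of $X$, choose $b^0$ uniformly in $k\{M,\dots,2M\}$ for the first family, and uniformly in $k\{0,\dots,3M\}$ for the second.

The observation on a window is determined by two consecutive values of the walk, with indices $i$ and $i+1$, and by the value $b^n$ at $t_n=i\ell'$. Condition on $X$. In the first family, $b^n$ lies in $k\{M,\dots,3M\}$ and takes each value with probability at most $1/(M+1)$. In the second, it takes each of these values with probability $1/(3M+1)$. Since the pairs have the same distribution, Lemma \ref{avg} applies with $D=3$.
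\end{proof}

\subsection*{The estimator of \cite{Sh}}

Let $v$ be the normalized first eigenfunction of $A$, and take
\[
\sigma=\Pi_hv,\qquad\tau=\delta_{k/2}-\delta_k,\qquad y_0=0,\qquad y_d=0 .
\]
The discrete solution is zero, and the hypotheses of \cite[Theorem 5.6]{Sh} hold. Since $\sigma$ is independent of time, the only indicators of that theorem that do not vanish are $h_K^2\|\sigma\|_{L^2(K)}^2\,|\tau|(I_1)^2$. It therefore asserts that $E\lesssim h$.

On the other hand, $R(z)=(\sigma,z(k/2)-z(k))$. For $z=(1-t/k)_+v$ and small $h$ we have $R(z)\gtrsim1$ and $\|z\|_{Z,0}\lesssim k^{-1/2}$. Hence $E\gtrsim\sqrt k$. The bound, as stated in the arXiv version, thus fails when $k/h^2\to\infty$, and in particular for $k=h^{2s}$ with $s<1$.

The cause lies in the proof of \cite[Lemma 5.4]{Sh}, which subtracts the time average of $\sigma$ under an integral against $d\tau$. The orthogonality behind that step holds for Lebesgue measure, but not for a general $\tau$. By Theorem \ref{main}, any correction that keeps the indicators on element patches and single time steps has a gap of order at least $N$.

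\end{document}
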